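# Markovian Contexts Are Asymptotically Free for Every Linear Bandit Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The "contexts are cheap" reduction solves a contextual linear bandit with a single-context algorithm. For Markovian contexts of unknown law, the existing reduction multiplies the regret by the square root of the mixing time $\tau$. Even for i.i.d. contexts, it needs an algorithm that tolerates misspecification. We remove both costs. Our reduction accepts any algorithm for the ordinary Gaussian linear bandit and preserves its regret up to a factor arbitrarily close to one, in expectation and with high probability. Mixing enters only additively. Up to factors polynomial in the dimension and $\log T$, the added term is $\tau$ relative to the algorithm's regret on the stationary surrogate. It is $\sqrt\tau$ relative to the algorithm's worst-case regret, even when the context law is unknown. Both exponents are optimal. Consequently, for every parameter class with regret at least of order $\sqrt T$, the minimax regrets with and without contexts have ratio tending to one whenever $\tau\le T/\mathrm{polylog}(T)$. Without mixing, this ratio can be polynomially large in the dimension.

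## 1 Introduction

In a contextual linear bandit, the available actions change from round to round. Hanna, Yang and Fragouli (2023) showed that i.i.d. action sets can be replaced by one averaged surrogate set, on which a single-context algorithm, the *oracle*, does the learning. Buyukkalayci, Hanna and Fragouli (2026), hereafter BHF, extended this to Markovian action sets by delaying the oracle's feedback. Their high-probability bounds add $\tilde O(\sqrt{\tau T})$ when the stationary distribution is known, and are of order $d\sqrt{\tau T\log T}$ when it is not.

Two questions remain. Must dependence affect the leading term? And can the oracle be a true black box? The feedback it receives in BHF is delayed, correlated and possibly misspecified, so a guarantee proved for ordinary linear bandits does not automatically apply.

We answer both by constructing feedback whose whole distribution is close to that of an ordinary Gaussian linear bandit. The construction has three parts.

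1. Any run of any oracle can be simulated from $\tilde O(d)$ Gaussian measurements of arm means. Taking these measurements costs barely more regret than the oracle itself incurs.
2. A small amount of exploration makes the unknown part of each relevant mean reward much smaller than $1/\sqrt\tau$. Context fluctuations then fall below the reward noise.
3. Adding Gaussian noise of a data-dependent variance turns a block of real rounds into one nearly exact measurement.

An oracle with regret $\rho\sqrt T$ thus yields regret $(1+\varepsilon)\rho\sqrt T+\tilde O_\varepsilon(d^3\sqrt\tau)$ under contexts of unknown law. To our knowledge this is new even for i.i.d. contexts.

## 2 Related Work

**Reductions.** The surrogate action set is due to Hanna et al. (2023). Their reduction is lossless in expectation for a known i.i.d. law. For an unknown law it passes through misspecified instances, at a cost of order $d\sqrt{T\log T}$ for general parameter sets. Van Erven et al. (2025) treat adversarial losses with i.i.d. contexts. BHF is the closest work to ours. In regression, Ziemann and Tu (2022) showed that mixing can be confined to a burn-in.

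**Arbitrary contexts.** OFUL has regret $O(d\sqrt T\log T)$ for any contexts (Abbasi-Yadkori et al., 2011), so for an unrestricted parameter a reduction can save only logarithms and constants. Li, Wang and Zhou (2019) and Jin (2026) study what adversarial contexts cost. For structured parameters, the general bounds of Foster, Golowich and Han (2023) leave a gap that depends on the complexity of estimation. Theorem 7.2 shows that the loss from arbitrary contexts can be polynomial.

**Tools.** Joulani, György and Szepesvári (2013) serve a black-box algorithm from one queue of stored rewards per arm. Yang et al. (2023) handle delay for algorithms that are already batched. We replace the queues by a single information matrix. This combines the comparison of linear Gaussian experiments (Hansen and Torgersen, 1974) with online row and sensitivity sampling (Cohen, Musco and Pachocki, 2016; Braverman et al., 2020). Exploring only uncertain contexts goes back to Auer (2002), and our Gaussian approximation is a version of Lindeberg's method.

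## 3 Setup and Notation

Let $\mathcal U$ be a convex subset of the unit ball of $\mathbb R^d$ containing $0$, and let $\Theta$ be any subset of that ball. In round $t\le T$ the learner sees a compact set $\mathcal A_t\subseteq\mathcal U$, plays $a_t\in\mathcal A_t$, and observes
$$r_t=\langle a_t,\theta_\star\rangle+\eta_t,\qquad \theta_\star\in\Theta.$$
Given the past, $\mathcal A_t$ and $a_t$, the noise $\eta_t$ is centered and 1-sub-Gaussian. Write $a(\mathcal A,\theta)$ for a maximizer of $\langle\cdot,\theta\rangle$ over $\mathcal A$. All selections are taken measurable. The regret is
$$R_T=\sum_{t=1}^T\langle a(\mathcal A_t,\theta_\star)-a_t,\theta_\star\rangle .$$

Let $\mathcal F_t$ contain everything that happens before $\mathcal A_{t+1}$ is revealed.

**Definition 3.1.** The contexts are *$\tau$-mixing*, for an integer $\tau\le T$, if there is a law $\pi$ such that, almost surely for all $t\ge0$,
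$$\mathrm{TV}\big(\mathbb P(\mathcal A_{t+\tau}\in\cdot\mid\mathcal F_t),\,\pi\big)\le\tau/T.$$

BHF assume an exogenous chain with $\mathrm{TV}(P^t\mu,\pi)\le C_{\rm mix}\beta^t$. Such a chain is $\tau$-mixing with $\tau=O(\log(C_{\rm mix}T)/(1-\beta))$. We do not need the Markov property. The learner is given $\tau$, and any upper bound is valid.

An *oracle* $\Lambda$ is any algorithm that takes an arm set $\mathcal X$ and a horizon $n$. The gap of an arm is $\Delta(x)=\sup_{x'\in\mathcal X}\langle x'-x,\theta_\star\rangle$. We write $R_n^\Lambda(\mathcal X)$ for the sum of the gaps of the oracle's choices when each choice $x$ immediately returns a fresh $\mathcal N(\langle x,\theta_\star\rangle,1)$ reward.

Fix $T\ge3$ and $\varepsilon\in(0,1/2]$, and put $L=\log T$. We assume $d,1/\varepsilon\le T$, since our bounds are otherwise trivial. The letter $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le C(L/\varepsilon)^CY$. "With high probability" (w.h.p.) means with failure probability at most $T^{-15}$. No proof intersects more than $T^{10}$ such events. Our parameters are
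$$\kappa=C_0(L/\varepsilon)^{C_0},\qquad w=\frac1{\kappa d\sqrt\tau},\qquad m_0=\lceil(\kappa d)^2\rceil,\qquad N=\frac{d^2}{w^2}.$$
Here $C_0$ is a large absolute constant. The constants hidden in $\lesssim$ never depend on $C_0$.

## 4 Known Stationary Distribution

As in BHF, let $g_\pi(\theta)=\mathbb E_{\mathcal A\sim\pi}\,a(\mathcal A,\theta)$ and $\mathcal X_\pi=\{g_\pi(\theta):\theta\in\Theta\}$. We describe three components and then combine them.

**The simulator.** A *query* $(x,k)$ asks for the mean of arm $x$ at precision $k$. Its *ideal answer* is a fresh draw from $\mathcal N(\langle x,\theta_\star\rangle,1/k)$. Algorithm 1 stores the answers and pays out the oracle's rewards from this store. Write $\tilde x=(x,1)$.

> **Algorithm 1: Simulating the oracle**
>
> **Input:** $\Lambda$, $\mathcal X$, horizon $n\le T$.
>
> Set $S=T^{-8}I_{d+1}$ and draw $b\sim\mathcal N(0,S)$. Let $Z$ be the unit ball of $\mathbb R^{d+1}$ and let $H=40L/\varepsilon^2$. Repeat $n$ times:
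>
> 1. Receive an arm $x$ from $\Lambda$. Put $\ell=\tilde x^\top S^{-1}\tilde x$, $\ \sigma=\min\{c\ge 0:\tilde x\in cZ\}$ and $p=\min\{1,\max\{4\ell/\varepsilon,H\sigma\}\}$.
> 2. With probability $p$, issue the query $(x,k)$ with $k=(1+\varepsilon)/p$. On receiving the answer $Y$, add $k\tilde x\tilde x^\top$ to $S$ and $kY\tilde x$ to $b$.
> 3. Using the current $S$ and $b$, give $\Lambda$ the reward $r\sim\mathcal N(\tilde x^\top S^{-1}b,\ 1-\tilde x^\top S^{-1}\tilde x)$.
> 4. Subtract $\tilde x\tilde x^\top$ from $S$ and $r\tilde x$ from $b$. Replace $Z$ by the Minkowski sum $Z+[-\tilde x,\tilde x]$.

Let $(x_i,k_i)$ be the queries, and let $\tilde R$ be the sum of the gaps of all $n$ arms chosen by $\Lambda$.

**Proposition 4.1.** *Algorithm 1 is well defined, and (a)–(c) hold however the queries are answered.*

- *(a) $\sum_ik_i>n-1$, and $k_i\le2+\sum_{j<i}k_j$ for every $i$.*
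- *(b) W.h.p. there are at most $CdL^2/\varepsilon^2$ queries.*
- *(c) W.h.p. $\sum_ik_i\Delta(x_i)\le(1+5\varepsilon)\tilde R+2$.*
- *(d) With ideal answers, the laws of $\tilde R$ and $R_n^\Lambda(\mathcal X)$ are within $T^{-4}$ in total variation.*

*Proof sketch.* Step 3 splits a Gaussian statistic into one reward and an independent remainder. Each query is charged to the growth of $\det S$ or of $\mathrm{vol}\,Z$. The term $H\sigma$ keeps any single random query from costing much of the total regret. See Appendix A.

**The explorer.** Some real rounds are handed to an explorer. It maintains $V=I+\sum aa^\top$ and the ridge estimate $\hat\theta$ over its own rounds. Initially, and whenever $\det V$ exceeds twice its last published value, it publishes $\bar V=V$ and the ellipsoid $\{\theta:\|\theta-\hat\theta\|_{\bar V}\le\varrho\}$, where $\varrho=C\sqrt{dL}$.

Let $\mathcal B_t$ be the intersection of the unit ball with all ellipsoids published by the end of round $t$. With $\bar V$ the latest published matrix, put $u_t(a)=2\varrho\|a\|_{\bar V^{-1}}$. Then
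$$|\langle a,\theta-\theta'\rangle|\le u_t(a)\qquad\text{for }\theta,\theta'\in\mathcal B_t.\tag{1}$$

In *full mode*, every action of $\mathcal A$ is a *candidate*. In *plausible mode*, the candidates are the actions that are optimal for some $\theta\in\mathcal B_t$. The *width* $W_t(\mathcal A)$ is the largest $u_t(a)$ over the candidates, and it is nonincreasing in $t$. When given round $t$, the explorer plays a candidate attaining $W_{t-1}(\mathcal A_t)$. If $\mathcal B_t$ becomes empty, we set the width to zero and play arbitrarily from then on.

**Lemma 4.2.** *Suppose every round with $W_{t-1}(\mathcal A_t)>w$ goes to the explorer. Then w.h.p. $\theta_\star\in\mathcal B_T$, and:*

- *(a) $\sum W_{t-1}(\mathcal A_t)^2\lesssim d^2$, where the sum is over the explorer's rounds;*
- *(b) $\pi(W_t>w)\lesssim N/(t+1)$ for all $t\le T$;*
- *(c) in plausible mode, every candidate is within $2W_t(\mathcal A)$ of optimal in $\mathcal A$.*

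**Answering a query.** Every surrogate arm $x$ comes from a parameter $\theta$. We answer a query at $x$ by playing greedily for $\theta$.

> **Algorithm 2: Answering the query $(x,k)$**
>
> **Input:** the parameter $\theta$ of $x$, and a reference time $s$ no later than the last completed round.
>
> Fix $\bar\theta\in\mathcal B_s$, depending only on $\mathcal B_s$. Put $m=\lceil(1+2\varepsilon)k\rceil+m_0$ and $v=m^2/k$. In each of the next $m$ rounds:
>
> - If $W_s(\mathcal A_t)>w$, give the round to the explorer and set $y_t=0$.
> - Otherwise play $a_t=a(\mathcal A_t,\theta)$ and set $y_t=r_t-\langle a_t,\bar\theta\rangle$.
>
> Draw $\xi\sim\mathcal N(0,1)$ and return
> $$Y=\langle x,\bar\theta\rangle+\frac1m\Big(\sum_ty_t+\xi\sqrt{\big(v-\textstyle\sum_ty_t^2\big)_+}\Big).$$

Put $a^\circ(\mathcal A,\theta)=a(\mathcal A,\theta)\mathbf 1\{W_s(\mathcal A)\le w\}$. The *defect* of the query is
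$$\zeta=\big|\langle\mathbb E_\pi a^\circ(\mathcal A,\theta)-x,\ \theta_\star-\bar\theta\rangle\big|.$$

**Proposition 4.3.** *Condition on the history at the start of a query that ends by time $T$. Suppose that $\theta_\star\in\mathcal B_s$, that the actions $a(\cdot,\theta)$ are candidates at time $s$, and that*
$$\chi:=C(L/\varepsilon)^3\big(w\sqrt\tau+m^{-1/2}+\zeta\sqrt m\big)\le1.$$
*Then there is an event $G$, holding w.h.p., such that for every Borel set $E$,*
$$\mathbb P(Y\in E,\ G)\le e^{\chi}\,\mathbb P\big(\mathcal N(\langle x,\theta_\star\rangle,1/k)\in E\big).$$

*Proof sketch.* By (1), the contexts perturb $\sum y_t$ by about $w\sqrt{m\tau}$, far below $\sqrt m$. The added noise raises the realized quadratic variation to exactly $v$, so the Gaussian density evolves almost as a martingale. Lemma 4.2 and this proposition are proved in Appendix B.

**The reduction.** Use full mode. During the first $T_0=\lceil(\kappa dN)^2\rceil$ rounds, give those with $W_{t-1}(\mathcal A_t)>w$ to the explorer and the others to a copy of OFUL. Then run Algorithm 1 on $\mathcal X_\pi$ with horizon $T$. Answer each query by Algorithm 2, with the last completed round as reference time. Stop after round $T$. By Proposition 4.1(a), the queries do not run out earlier.

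**Theorem 4.4.** *For every oracle, all $\tau$-mixing contexts and every $z\ge0$,*
$$\mathbb P\Big(R_T>(1+C\varepsilon)z+C(L/\varepsilon)^Cd^6\tau\Big)\le e^\varepsilon\,\mathbb P\big(R_T^\Lambda(\mathcal X_\pi)>z\big)+T^{-2}.$$
*In particular, $\mathbb ER_T\le(1+C\varepsilon)\,\mathbb ER_T^\Lambda(\mathcal X_\pi)+C(L/\varepsilon)^Cd^6\tau$.*

The proof is in Appendix C. The cumulative reward can fluctuate by $\sqrt{\tau T}$, as BHF observe. The regret, however, is a sum of nonnegative terms, and its fluctuations are controlled by its own size. BHF also give an additive comparison in expectation, but it is with the regret that the oracle suffers on their delayed, correlated feedback. Ours is with its regret on an ordinary bandit.

## 5 Unknown Stationary Distribution

We now estimate the surrogate and restrict it to plausible parameters. The restriction reduces the additive term from $\tau$ to $\sqrt\tau$. Let $n_j=\lfloor\varepsilon^jT\rfloor$, and let $J$ be the last index with $n_J\ge1$.

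> **Algorithm 3: Reduction under an unknown stationary distribution**
>
> Use plausible mode, and give the first $n_J$ rounds to the explorer. For $j=J-1,\dots,0$:
>
> 1. Put $n=n_{j+1}$ and $s=\lfloor n/2\rfloor$. Choose a $1/T$-net $\Theta'\subseteq\mathcal B_s$ of size at most $(3T)^d$, depending only on $\mathcal B_s$.
> 2. Put $\hat g(\theta)=\frac1{n-s}\sum_{t=s+1}^na^\circ(\mathcal A_t,\theta)$ and $\mathcal X_j=\hat g(\Theta')\subseteq\mathcal U$.
> 3. Run a fresh copy of Algorithm 1 on $\mathcal X_j$ with horizon $n_j$. Answer its queries by Algorithm 2 with reference time $s$. Stop after real round $n_j$.

**Theorem 5.1.** *Suppose $\mathbb ER_n^\Lambda(\mathcal X)\le R(n)$ for all $n\le T$ and all finite $\mathcal X\subseteq\mathcal U$. For all $\tau$-mixing contexts, Algorithm 3 satisfies*
$$\mathbb ER_T\le(1+C\varepsilon)\sum_{j<J}R\big(\lfloor\varepsilon^jT\rfloor\big)+C(L/\varepsilon)^C\,d^3\sqrt\tau.$$
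*If instead each bound $R_n^\Lambda(\mathcal X)\le R(n)$ holds with probability $1-\delta$, then $R_T$ is at most the right-hand side with probability $1-2\delta\log_2T-1/T$.*

The proof in Appendix D has three steps.

1. Estimating the surrogate creates defects of order $w\sqrt{d\tau/n}$, which are too small for the oracle to detect.
2. Greedy rounds have gaps at most $2w$, so their dependence costs about $wd\tau\le\sqrt\tau$.
3. The explorer receives about $N$ rounds and loses about $d\sqrt N$ on them.

## 6 Implications

### 6.1 Minimax regret, including the constant

Fix $\Theta$ and $\mathcal U$. Let $\mathcal R_{\rm fix}(T)$ be the minimax expected regret with unit Gaussian noise, over $\theta_\star\in\Theta$ and finite arm sets in $\mathcal U$. Let $\mathcal R_{\rm ctx}(T,\tau)$ be the minimax expected regret in the model of Section 3, over all $\tau$-mixing contexts of unknown law.

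**Corollary 6.1.** *There is an absolute constant $C_1$ such that, if $\liminf\mathcal R_{\rm fix}(T)/\sqrt T>0$ and $\tau\le T/\log^{C_1}T$, then*
$$\mathcal R_{\rm ctx}(T,\tau)\big/\mathcal R_{\rm fix}(T)\longrightarrow1\qquad(T\to\infty).$$

*Proof.* A constant context is $\tau$-mixing, so the ratio is at least one. Apply Theorem 5.1 with $\varepsilon=L^{-3}$ and an oracle within 1 of minimax at each horizon. By the OFUL bound, the terms with $j\ge1$ sum to $O(dL\sqrt{\varepsilon T})=o(\sqrt T)$. The additive term is $o(\sqrt T)$ for large $C_1$. ∎

The hypothesis on $\mathcal R_{\rm fix}$ holds whenever some $a\in\mathcal U$ has positive mean under one parameter and negative mean under another, by considering the arms $0$ and $a/\sqrt T$. The learner need not know the true mixing time, since it can use $\tau=\lfloor T/\log^{C_1}T\rfloor$. For fixed $\varepsilon$, Algorithm 3 also changes its policy only $\tilde O(d)$ times with probability at least $1-1/T$: at queries, epochs and publications.

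### 6.2 Explicit rates

Suppose $\Theta$ has a $1/T$-net of size $K$. Let the oracle keep one best arm per net point and run phased elimination (Lattimore and Szepesvári, 2020, Chapter 22). Theorem 5.1 gives regret
$$O\big(\sqrt{dT\log(KT)}\big)+\tilde O(d^3\sqrt\tau).$$
For the unit ball, the leading term is $O(d\sqrt{T\log T})$, without the factor $(1-\beta)^{-1/2}$ of BHF. For $s$-sparse parameters it is $O(\sqrt{sdT\log T})$.

## 7 Lower Bounds

The next two results apply to all learners and are proved in Appendix E.

**Theorem 7.1.** *Let $K\ge4$ and $T\ge K^2$. In dimension two, there are a set $\Theta$ and a stationary chain with $C_{\rm mix}=1$ and $1/(1-\beta)=K\sqrt T$ such that:*

- *some oracle has $\mathbb ER_T^\Lambda(\mathcal X_\pi)\le264\sqrt T/K^2$ throughout $\Theta$;*
- *every learner, even one that knows the chain, has $\mathbb ER_T\ge\sqrt T/11$ for some $\theta_\star\in\Theta$.*

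Taking $K$ to be a large constant shows that a reduction competing with $\mathcal X_\pi$ within any constant factor must add $\Omega(1/(1-\beta))$.

**Theorem 7.2.** *Let $\nu\ge4$ and $h\ge\nu^6$ be integers, and let $\tau=\nu^3h$. There are sets $\Theta$ and $\mathcal U$ in dimension $O(\nu^{12})$ such that, for all $n\ge1$ and $T\ge\tau$,*
$$\mathcal R_{\rm fix}(n)\le C\sqrt\nu\,\big(\sqrt n+n/\sqrt\tau\big),\qquad \mathcal R_{\rm ctx}(T,\tau)\ge\nu^{3/2}\sqrt\tau/64.$$
*The lower bound uses finite Markov chains.*

At horizon $T$ the ratio is $\Omega(\nu\tau/T)$. Hence the additive term of Theorem 5.1 must be at least $d^{\Omega(1)}\sqrt\tau$. For general classes, the largest mixing time at which contexts remain cheap is $T/d^{\Theta(1)}$, up to logarithms.

We have not determined the optimal powers of $d$ or optimized the running time. Our results also assume exactly linear mean rewards, so they do not transfer guarantees under misspecification or corruption.

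## Appendix A: Proof of Proposition 4.1

If $X\in[0,1]$ has mean $\mu$ and $\lambda\in(0,1]$, then $e^u\le1+u+u^2$ on $[-1,1]$ gives
$$\mathbb E\exp\big(\pm\lambda(X-\mu)-\lambda^2\mu\big)\le1.\tag{2}$$
So adapted variables $X_s\in[0,c]$ with conditional means $\mu_s$ satisfy, with probability $1-e^{-y}$,
$$\textstyle\sum X_s\le(1+\lambda)\sum\mu_s+cy/\lambda.\tag{3}$$

**Well-definedness and (a).** Let $I$ indicate that the current step issues a query. The step adds $(Ik-1)\tilde x\tilde x^\top$ to $S$ and multiplies $\det S$ by
$$F=1+(Ik-1)\ell.$$
If $I=1$, then $k>1$. If $I=0$, then $p<1$ and so $\ell<1$. In both cases $S$ stays positive definite. Hence the variance in Step 3 is positive.

The last diagonal entry of the final $S$ is $T^{-8}+\sum k_i-n>0$, which gives the first claim. If $p=1$, then $k\le2$. Otherwise $p\ge4\ell/\varepsilon$ and $\ell\ge1/\mathrm{tr}\,S$, so $k_i\le\frac14\mathrm{tr}\,S\le\frac14(1+2\sum_{j<i}k_j)$.

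**(b).** Call a step *type 1* if $4\ell/\varepsilon\ge H\sigma$, and *type 2* otherwise.

Suppose $p<1$, and put $\gamma=\ell/p\le\varepsilon/4$ and
$$\alpha=(1-\gamma)\big(1+(1+\varepsilon)\gamma\big)\ge1+\varepsilon\gamma/2.$$
When $I=1$ we have $F=1-\ell+(1+\varepsilon)\gamma\ge(1-\ell)(1+(1+\varepsilon)\gamma)$. Therefore
$$\mathbb E\big[\alpha^I/F\big]\le\frac{1-p+p(1-\gamma)}{1-\ell}=1.$$
In type 1, $\gamma=\varepsilon/4$ and $\alpha\ge1+\varepsilon^2/8$. If instead $p=1$, then $F=1+\varepsilon\ell\ge1$, and $F\ge1+\varepsilon^2/4$ in type 1.

Thus, if $B_1$ counts the type 1 queries so far, $(1+\varepsilon^2/8)^{B_1}/\det S$ is a supermartingale. The final trace of $S$ has expectation at most $1+n$. Markov's inequality, applied to both quantities, gives $(1+\varepsilon^2/8)^{B_1}\le T^{Cd}$ with probability $1-2T^{-20}$. Then $B_1\le CdL/\varepsilon^2$.

For type 2, note that $Z$ is convex and symmetric. Each of its chords parallel to $\tilde x$ therefore has length at most $2\|\tilde x\|/\sigma$. Step 4 lengthens each such chord by $2\|\tilde x\|$, so it multiplies $\mathrm{vol}\,Z$ by at least $1+\sigma$. Since $\sigma\le\sqrt2$ and $Z$ stays in a ball of radius $1+2T$, the values of $\sigma$ sum to at most $CdL$. The query probabilities of type 2 steps then sum to at most $CHdL$, and (3) completes the bound.

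**(c).** Let $\Delta_s$ be the gap in step $s$, and let $\tilde R_s=\sum_{r\le s}\Delta_r$. On $\mathcal X$ we can write $\Delta(x)=\langle\tilde x,f\rangle$ with $\|f\|\le2$. Since gaps are nonnegative,
$$\Delta_s\le\sigma\max_{z\in Z}\langle z,f\rangle\le\sigma(2+\tilde R_{s-1}).$$
The cost $X_s=Ik\Delta_s$ has conditional mean $(1+\varepsilon)\Delta_s$, and it equals this mean when $p=1$. When $p<1$, we have $X_s\le2(2+\tilde R_{s-1})/H$.

For each power of two $q\le8T$, apply (3) to the steps with $p<1$ and $2+\tilde R_{s-1}\le q$. Take $\lambda=\varepsilon$, $c=2q/H$ and $y=20L$, so that $cy/\lambda=\varepsilon q$. Using the least $q\ge2+\tilde R$ gives, w.h.p.,
$$\textstyle\sum_sX_s\le(1+\varepsilon)^2\tilde R+2\varepsilon(2+\tilde R)\le(1+5\varepsilon)\tilde R+2.$$

**(d).** Put $\tilde\theta=(\theta_\star,0)$. Changing the initial law of $b$ to $\mathcal N(S\tilde\theta,S)$ costs at most $T^{-4}$ in total variation. After this change we maintain the following invariant: given the oracle's arms, rewards and internal randomness, and the coins of Step 2, the vector $b$ has law $\mathcal N(S\tilde\theta,S)$.

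Step 1 and the coin reveal nothing further about $b$, and an ideal answer preserves the invariant. In Step 3, the reward has mean $\langle x,\theta_\star\rangle$ and variance one, and $\mathrm{Cov}(b,r)=\tilde x$. Hence $b-r\tilde x$ is independent of $r$, with mean $(S-\tilde x\tilde x^\top)\tilde\theta$ and covariance $S-\tilde x\tilde x^\top$. This restores the invariant and shows that the oracle faces an ordinary Gaussian bandit. ∎

## Appendix B: Exploration and Query Answers

Write $\pi f=\mathbb E_\pi f(\mathcal A)$.

**Lemma B.1.** *Condition on $\mathcal F_s$, and let $s+m\le T$. For $s<t\le s+m$, let $f_t$ be a $[0,1]$-valued function of the context, determined by $\mathcal F_{\max(s,t-\tau)}$. For $\lambda\in(0,1]$ and $y\ge1$, with probability $1-2e^{-y}$,*
$$\Big|\sum_t\big(f_t(\mathcal A_t)-\pi f_t\big)\Big|\le\lambda\sum_t\pi f_t+\frac{4\tau y}\lambda.$$
*With the same probability, the left side is at most $4\sqrt{m\tau y}$.*

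*Proof.* The first $\tau$ terms contribute at most $\tau$. For the others, $\mu_t=\mathbb E[f_t(\mathcal A_t)\mid\mathcal F_{t-\tau}]$ satisfies $\sum|\mu_t-\pi f_t|\le\tau$. Apply (2) along each residue class modulo $\tau$, and combine the classes by Hölder's inequality:
$$\mathbb E\exp\Big(\tfrac1\tau\sum_t\big[\pm\lambda(f_t(\mathcal A_t)-\mu_t)-\lambda^2\mu_t\big]\Big)\le1.$$
Markov's inequality gives the first claim. For the second, take $\lambda=2\sqrt{\tau y/m}$. If this exceeds one, the claim is trivial. ∎

### B.1 Proof of Lemma 4.2

By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability $1-\delta$ the ridge estimate satisfies $\|\hat\theta-\theta_\star\|_V\le1+\sqrt{d\log((1+T)/\delta)}$ at all times. This gives $\theta_\star\in\mathcal B_T$.

(a) Before each explorer round, $\bar V\preceq V$ and $\det V\le2\det\bar V$, so $V\preceq2\bar V$. The elliptical potential bound $\sum\|a\|_{V^{-1}}^2\le2d\log(1+T)$ then gives the claim.

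(b) Let $f_r=\mathbf 1\{W_{\max(0,r-\tau)}>w\}$. There are at most $CdL$ publications, so $W_{\max(0,r-\tau)}=W_{r-1}$ in all but $CdL\tau$ rounds. By (a), the number of rounds with $W_{r-1}(\mathcal A_r)>w$ is $\lesssim N$. Hence $\sum_rf_r(\mathcal A_r)\lesssim N+d\tau\le2N$.

Lemma B.1 with $\lambda=1/2$ gives $\sum_{r\le T}\pi f_r\lesssim N$. By monotonicity, $\pi f_r\ge\pi(W_t>w)$ for all $r\le t$. The case $t=0$ is trivial.

(c) Let $a$ be optimal for $\theta\in\mathcal B_t$, and let $a^\star=a(\mathcal A,\theta_\star)$. Both are candidates. By (1),
$$\langle a^\star-a,\theta_\star\rangle\le\langle a^\star-a,\theta_\star-\theta\rangle\le2W_t(\mathcal A).\qquad∎$$

### B.2 Proof of Proposition 4.3

Number the rounds of the query $1,\dots,m$, and replace $\eta_t$ by zero in explorer rounds. Then $y_t=\mu_t+\eta_t$, where $\mu_t=\langle a^\circ(\mathcal A_t,\theta),\theta_\star-\bar\theta\rangle$ satisfies $|\mu_t|\le w$. Put
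$$M_t=\sum_{r\le t}\eta_r,\qquad P_t=\sum_{r\le t}\eta_r^2,\qquad Q=\sum_ty_t^2,\qquad D=\sum_t\mu_t-m\langle x,\theta_\star-\bar\theta\rangle.$$
We must compare
$$O:=m\big(Y-\langle x,\theta_\star\rangle\big)=D+M_m+\xi\sqrt{(v-Q)_+}$$
with $\mathcal N(0,v)$.

**The good event.** The hypothesis $\chi\le1$ makes $m/(L/\varepsilon)^6$ large and $w/\varepsilon$ small. Let $G'$ be the event
$$\max_t|\eta_t|\le C\sqrt L,\quad \max_t|M_t|\le C\sqrt{mL},\quad P_m\le(1+\varepsilon)m,\quad |D|\le m\zeta+Cw\sqrt{m\tau L}.$$
It holds w.h.p. The first two bounds are sub-Gaussian tail bounds. The third is Bernstein's inequality, since each $\eta_t^2$ is conditionally sub-exponential with mean at most one. The fourth is Lemma B.1.

We have $v\ge(1+2\varepsilon)m$. On $G'$ it follows that $v-P_t\ge\varepsilon v/2$ and $|D|\le\sqrt v$, and that
$$|Q-P_m|\le mw^2+2w\sqrt{mP_m}\le4mw\le\varepsilon v/4.$$
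So $G=G'\cap\{|O|\le C\sqrt{vL}\}$ also holds w.h.p.

**Removing the context terms.** Let $\varphi_a$ be the density of $\mathcal N(0,a)$, and fix $|y|\le C\sqrt{vL}$. The density of $O$ on $G$ at $y$ is
$$\mathbb E\big[\mathbf 1_{G'}\,\varphi_{v-Q}(y-D-M_m)\big].$$
For $|x'|\le C\sqrt{vL}$ and $a\ge\varepsilon v/4$, the derivatives of $\log\varphi_a(x')$ in $x'$ and $a$ are bounded by $C\sqrt L/(\varepsilon\sqrt v)$ and $CL/(\varepsilon^2v)$ respectively. Therefore, on $G'$,
$$\varphi_{v-Q}(y-D-M_m)\le e^{\chi/3}\,\varphi_{v-P_m}(y-M_m).\tag{4}$$

**The martingale.** Put $z_t=(y-M_{t-1})/\sqrt{v-P_{t-1}}$ and $h_t=\eta_t/\sqrt{v-P_{t-1}}$. On $G'$ we have $(1+|z_t|)|h_t|\le CL/(\varepsilon\sqrt m)\le1/2$. Direct expansion gives
$$\begin{aligned}\log\frac{\varphi_{v-P_t}(y-M_t)}{\varphi_{v-P_{t-1}}(y-M_{t-1})}&=-\frac12\log(1-h_t^2)+\frac{2z_th_t-h_t^2-z_t^2h_t^2}{2(1-h_t^2)}\\&=\log(1+z_th_t)+O\big((1+|z_t|)^3|h_t|^3\big).\end{aligned}$$
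Summing over $t$, we obtain on $G'$
$$\varphi_{v-P_m}(y-M_m)\le e^{\chi/3}\,\varphi_v(y)\prod_t(1+c_t\eta_t)_+,\tag{5}$$
where $c_t=(y-M_{t-1})/(v-P_{t-1})$ is predictable.

On $G'$ we have $|c_t|\le C\sqrt L/(\varepsilon\sqrt m)$. Redefine $c_t=0$ whenever this bound fails. Since $\eta_t$ is centered and sub-Gaussian, each factor in (5) then has conditional mean at most $1+T^{-2}$. The product has expectation at most $e^{1/T}\le e^{\chi/3}$. Together with (4) and (5), this bounds the density by $e^\chi\varphi_v(y)$. ∎

## Appendix C: Proof of Theorem 4.4

### C.1 Combining the queries

Consider a run of Algorithm 1 answered by Algorithm 2 up to a fixed deadline. Whether a query will finish in time is known when it is issued. For the analysis only, answer the first unfinished query and all later ones ideally. This defines $\tilde R$ for the whole run.

For a completed query $i$, take $G_i$ and $\chi_i$ from Proposition 4.3. Set $G_i=\emptyset$ if the hypotheses of that proposition fail. Let $G^\star$ be the event that all $G_i$ hold and $\sum_i\chi_i\le\varepsilon$.

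**Lemma C.1.** *Conditionally on the history before the run, for every $z$,*
$$\mathbb P(\tilde R>z,\ G^\star)\le e^\varepsilon\big(\mathbb P(R_n^\Lambda(\mathcal X)>z)+T^{-4}\big).$$

*Proof.* Let $\psi$ be the probability that $\tilde R>z$, given the simulator's history, if all remaining answers were ideal. Consider $\psi\prod_ie^{-\chi_i}\mathbf 1_{G_i}$, with the product over the queries completed so far. Internal steps and ideal answers preserve its conditional mean. By Proposition 4.3, real answers do not increase it. It is therefore a nonnegative supermartingale.

Its initial value is at most $\mathbb P(R_n^\Lambda(\mathcal X)>z)+T^{-4}$ by Proposition 4.1(d). Its final value is at least $e^{-\varepsilon}$ on $\{\tilde R>z\}\cap G^\star$. ∎

Next put
$$\Delta^\circ_\theta(\mathcal A)=\langle a^\circ(\mathcal A,\theta_\star)-a^\circ(\mathcal A,\theta),\theta_\star\rangle,$$
and suppose it takes values in $[0,\Delta_{\max}]$. Let query $i$ have parameter $\theta_i$, and let $m_i'\le m_i$ be its number of rounds before the deadline. By Lemma B.1, w.h.p. its greedy rounds have regret at most
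$$(1+\varepsilon)\,m_i'\,\pi\Delta^\circ_{\theta_i}+C\Delta_{\max}\tau L/\varepsilon.\tag{6}$$

### C.2 The regret bound

Widths only decrease, so Lemma 4.2 applies. We work on the intersection of the high-probability events.

During the first $T_0$ rounds, the explorer receives $\lesssim N$ rounds and OFUL has regret $\lesssim d\sqrt{T_0}$. The total is $\lesssim\kappa^3d^6\tau$. If $T_0\ge T$, we are done.

Let query $i$ start after round $t_i\ge T_0$. Proposition 4.1(a) and $m_0\le T_0$ give $m_i\le Ct_i$. Since $x_i=g_\pi(\theta_i)$, its defect satisfies
$$\zeta_i\le2\pi(W_{t_i}>w)\lesssim N/t_i.$$
Hence $\zeta_i\sqrt{m_i}\lesssim N/\sqrt{T_0}\le1/(\kappa d)$, and so $\chi_i\lesssim1/(\kappa d)$. There are $\lesssim d$ queries. For large $C_0$ we get $\sum\chi_i\le\varepsilon$, so $G^\star$ holds.

By Lemma B.1, query $i$ gives the explorer $\lesssim m_iN/t_i+\tau\lesssim N$ rounds. These cost $\lesssim dN$ in total.

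For the greedy rounds, use (6) with $\Delta_{\max}=2$ and $\pi\Delta^\circ_{\theta_i}\le\Delta(x_i)$. Their regret is at most $(1+C\varepsilon)\sum k_i\Delta(x_i)$ plus a term $\lesssim d(m_0+\tau)$. Proposition 4.1(c) now gives
$$R_T\le(1+C\varepsilon)\tilde R+C(L/\varepsilon)^Cd^6\tau.$$
This inequality and $G^\star$ hold together with probability at least $1-T^{-5}$. Lemma C.1 gives the tail bound, and integrating over $z\in[0,2T]$ gives the expectation bound. ∎

## Appendix D: Proof of Theorem 5.1

Lemma 4.2 again applies, and we work on the high-probability events. Fix an epoch $j$, and note that $n_j\le2n/\varepsilon$. For $\theta\in\Theta'$, the actions $a(\cdot,\theta)$ are candidates at time $s$. By (1) and Lemma 4.2(c),
$$|\langle a^\circ(\cdot,\theta),\theta_\star-\bar\theta\rangle|\le w,\qquad 0\le\Delta_\theta^\circ\le2w.$$

Both functions are determined by $\mathcal F_s$. Apply Lemma B.1 to the rounds $s+1,\dots,n$ with $y=CdL$, and take a union bound over $\Theta'$. For every $\theta\in\Theta'$, a query at $\hat g(\theta)$ has defect
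$$\zeta\lesssim w\sqrt{d\tau/n},\tag{7}$$
and
$$\pi\Delta_\theta^\circ\le(1+2\varepsilon)\langle\hat g(\theta_\star)-\hat g(\theta),\theta_\star\rangle+\frac{Cwd\tau L}{\varepsilon n}.\tag{8}$$

Choose $\theta'\in\Theta'$ within $1/T$ of $\theta_\star$. Greedy optimality gives
$$\langle\hat g(\theta_\star)-\hat g(\theta'),\theta_\star\rangle\le\langle\hat g(\theta_\star)-\hat g(\theta'),\theta_\star-\theta'\rangle\le2/T.$$
So the inner product in (8) is at most $\Delta(\hat g(\theta))+2/T$, where the gap is taken in $\mathcal X_j$.

**The oracle's feedback.** There are $\lesssim d$ queries, and the completed ones have total length at most $n_j$. By Cauchy–Schwarz, $\sum_i\sqrt{m_i}\lesssim\sqrt{dn}$ over these queries. Then (7) gives
$$\sum_i\chi_i\lesssim d\big(w\sqrt\tau+m_0^{-1/2}\big)+w\sqrt{d\tau/n}\,\sqrt{dn}\lesssim1/\kappa.$$
Thus the event $G^\star$ of this epoch holds for large $C_0$.

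**Greedy rounds.** Apply (6) with $\Delta_{\max}=2w$. Split $m_i'$ into $\min\{m_i',(1+2\varepsilon)k_i\}$ and a remainder of at most $m_0+1$. Use (8) on the first part and $\pi\Delta^\circ_{\theta_i}\le2w$ on the remainder.

Since $\sum m_i'\le n_j$, Proposition 4.1(c) bounds the regret of these rounds by $(1+C\varepsilon)\tilde R_j$ plus a term
$$\lesssim1+wd\tau+wdm_0\lesssim\kappa d^2\sqrt\tau.$$
Here $\tilde R_j$ is the value of $\tilde R$ in epoch $j$.

**Explorer rounds.** By Lemmas B.1 and 4.2(b), the epoch gives the explorer $\lesssim n_jN/(s+1)+\tau\lesssim N$ rounds. There are at most $\log_2T$ epochs and fewer than $1/\varepsilon$ initial rounds, so the total is still $\lesssim N$. By Lemma 4.2(a), (c) and Cauchy–Schwarz, the explorer's regret is $\lesssim d\sqrt N=\kappa d^3\sqrt\tau$.

**Conclusion.** With probability at least $1-T^{-5}$, every epoch's $G^\star$ holds and
$$R_T\le(1+C\varepsilon)\sum_{j<J}\tilde R_j+C(L/\varepsilon)^Cd^3\sqrt\tau.$$
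Each $\mathcal X_j$ is determined before its run begins, so Lemma C.1 applies to each $\tilde R_j$. Integrating it over $z\in[0,2T]$, and using $R_T\le2T$ on the failure event, proves the expectation bound. Taking $z=R(n_j)$ and a union bound over epochs proves the high-probability bound. ∎

## Appendix E: Proofs of the Lower Bounds

The noise is standard Gaussian throughout.

### E.1 Proof of Theorem 7.1

Put $\alpha=1/(4\sqrt T)$, $p=K\alpha\le1/4$ and $\Theta=\{\pm(\alpha,1/2)\}$. Let $\pi$ give mass $1-p$ to the context $\{e_1,-e_1\}$ and mass $p$ to the context $\{e_2\}$. The chain starts from $\pi$. In each round it resamples from $\pi$ with probability $1-\beta$ and otherwise stays in place.

The surrogate arms are $(\pm(1-p),p)$. Under the positive parameter both have mean at least $p/4$, and under the negative one both have mean at most $-p/4$. Let the oracle choose the sign of its cumulative reward. After $t$ observations it errs with probability at most $e^{-tp^2/32}$. Its regret is therefore at most
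$$2\alpha(1+32/p^2)\le264\sqrt T/K^2.$$

The context $\{e_2\}$ appears at all with probability at most $p+T(1-\beta)p\le1/2$. Conditionally on its absence, the KL divergence between the two parameters' transcripts is at most $2\alpha^2T=1/8$. By Pinsker's inequality, each action is then wrong with probability at least $3/8$, averaged over the two parameters. The average regret is at least $\frac12\cdot\frac38\cdot2\alpha T\ge\sqrt T/11$. ∎

### E.2 Proof of Theorem 7.2

We combine a standard embedding of thresholds with the idea of revealing digits in stages, due to Li et al. (2019).

**The class.** Put $k=\nu^3$, $\gamma=k^{-1/2}$ and $\alpha=1/(4\sqrt h)$. Let $i,j$ range over $\{0,\dots,2^k-1\}$. Let $\phi_j$ be the indicator vector of the dyadic intervals containing $j$. Let $\psi_i$ indicate the maximal dyadic intervals in $[i,2^k)$. These vectors have squared norms at most $k+1$, and $\langle\psi_i,\phi_j\rangle=\mathbf 1\{j\ge i\}$.

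By the Johnson–Lindenstrauss lemma, any $M$ vectors admit a linear map into dimension $O(\delta^{-2}\log M)$ that changes each $\langle u,u'\rangle$ by at most $\delta\|u\|\|u'\|$. Take $\delta=\gamma/(k+1)$ and rescale the images, using $2\alpha(k+1)\le1$. This gives vectors $x_i,\theta_j$ in a unit ball of dimension $O(k^4)$ with
$$\big|\langle x_i,\theta_j\rangle-\alpha\mathbf 1\{j\ge i\}\big|\le\alpha\gamma.$$
Set $\Theta=\{\theta_j\}$ and $\mathcal U=\mathrm{conv}(\{0\}\cup\{x_i\})$.

**Every fixed set is easy.** For each $x\in\mathcal U$, the function $j\mapsto\langle x,\theta_j\rangle$ is within $\alpha\gamma\le\alpha/\nu$ of a nondecreasing function $f_x$ with values in $[0,\alpha]$. Given a finite $\mathcal X\subseteq\mathcal U$, put $F=\max_{x\in\mathcal X}f_x$.

For $r=0,\dots,\nu$, take the least $j$ with $F(j)\ge r\alpha/\nu$, if there is one, and keep an arm attaining $F(j)$. By monotonicity, for every parameter some kept arm is within $3\alpha/\nu$ of optimal.

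On $K$ arms, MOSS has regret at most $39\sqrt{Kn}$ plus the sum of the gaps (Lattimore and Szepesvári, 2020, Theorem 9.1). Running it on the kept arms gives
$$\mathcal R_{\rm fix}(n)\le C\sqrt{\nu n}+3\alpha n/\nu.$$
Since $\alpha/\nu=\frac14\sqrt{\nu/\tau}$, this is the claimed bound.

**Slowly mixing contexts are hard.** Draw $j$ uniformly, and split the first $\tau$ rounds into $k$ stages of length $h$. In stage $s$, let $i_s$ have the first $s-1$ bits of $j$, followed by a one and then zeros. Offer the context $\{x_{i_s},c_tx_0\}$, where the numbers $c_t\in[0.49,0.5]$ are fixed and distinct. After round $\tau$, repeat the last context forever.

The first $\tau$ contexts are distinct, so for each $j$ they form a deterministic Markov chain. It is absorbed by time $\tau$ and is therefore $\tau$-mixing.

Bit $s$ of $j$ determines the better action in stage $s$. The gap is at least $\alpha(0.49-1.5\gamma)\ge\alpha/4$.

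Flipping bit $s$ leaves the contexts through stage $s$ unchanged. It changes the means by at most $2\alpha\gamma$ in earlier stages and by at most $2\alpha$ in stage $s$. The KL divergence between the two transcripts through that stage is thus at most
$$\tfrac12\big(kh\cdot4\alpha^2\gamma^2+4h\alpha^2\big)=\tfrac14.$$
By Pinsker's inequality, each action in stage $s$ is wrong with probability at least $1/4$, averaged over $j$. The expected regret is at least
$$kh\cdot\frac14\cdot\frac\alpha4=\frac{\nu^{3/2}\sqrt\tau}{64}.\qquad∎$$
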